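# The Quadratic Traveling Salesman Problem with uniform random costs: a limit law and the integrality gap of the asymmetric relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Quadratic Traveling Salesman Problem (QTSP) every triple of consecutively visited nodes has a cost. Experiments of Fischer et al. indicate that for random costs the linear relaxation is weak and that their cutting planes hardly help. We ask how large the gap is and whether better cuts can close it. For $n$ nodes and independent costs uniform on $[0,1]$, we show that the optimal value is $1+(\ln n+O(1))/n$ in probability. We also determine the limit law of the bounded term, for asymmetric and for symmetric costs. It has a Gumbel part and an independent Gaussian part. In the asymmetric case the value of the linear relaxation tends to $1/e$. It still tends to $1/e$ after we add all subtour elimination constraints, their strengthened versions, and every valid inequality whose variables all involve some set of $o(n)$ nodes. The integrality gap therefore tends to $e$, with or without these cuts.

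*Keywords:* Traveling Salesman Problem, Branch-and-cut, Integrality gap, Random instances, Probabilistic analysis

## 1. Introduction

The *Quadratic Traveling Salesman Problem* (QTSP) asks for a cheapest tour when costs are attached to triples of consecutive nodes. Fischer, Fischer, Jäger, Keilwagen, Molitor and Grosse [6] introduced it for an application in bioinformatics and developed a branch-and-cut algorithm with three new classes of cutting planes. This algorithm solved their biological instances with up to 100 nodes. For independent uniform costs they report optimal values only up to 30 nodes. They observed that on such instances the first linear relaxation is often far from the optimum, and that the new cuts do little to reduce the search tree.

The ordinary TSP behaves differently. With independent uniform arc costs, already the assignment relaxation is asymptotically exact [9]. For random Euclidean instances the subtour relaxation loses a constant factor, whose value is unknown [8]. So it is natural to ask what the factor is for the QTSP, and whether it only reflects that the right cuts have not been found. Many further facets are known [5].

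The closest earlier results concern the optimal value. A general theorem of Frankston, Kahn, Narayanan and Park [7] implies that its expectation is bounded. The unweighted analogue of a QTSP tour is a tight Hamilton cycle in a 3-uniform hypergraph. Narayanan and Schacht [13] found the sharp threshold for such cycles in random hypergraphs, and Chin [4] found the limit distribution of their number. We know of no published limit for the optimal value of the random QTSP or for its relaxations.

In this work we determine both. The optimal value tends to $1$, and we obtain the law of its fluctuations. For asymmetric costs the linear relaxation tends to $1/e$. Our main result is that this does not change when we add the cuts of [6] together with *all* valid inequalities that are local to $o(n)$ nodes, whatever their coefficients are.

The factor $e$ has a simple explanation. There are about $(n/e)^n$ tours, but about $n^n$ closed walks of length $n$, and the relaxation can average over walks. The work lies in finding a cheap average of walks that agrees exactly with an average of tours around every set of $o(n)$ nodes.

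Section 2 defines the models and states the results. Section 3 contains the lower bound for the relaxation and two known tools. The limit law is proved in Section 4 and the upper bound for the relaxation in Section 5. Section 6 compares the limit law with the data of [6], and Section 7 lists open problems.

## 2. Problem description

### 2.1. Notations

Let $V=\{1,\dots,n\}$. We write $V^{(2)}$ for the ordered pairs of distinct nodes (*arcs*) and $V^{(3)}$ for the ordered triples of distinct nodes (*2-arcs*). A tour $T$ contains $n$ 2-arcs, and $c_q(T)$ is the sum of their costs. The minimum of $c_q(T)$ is denoted by $\mathrm{OPT}$.

We consider continuous versions of the two random classes numbered 1 in [6].

- *Asymmetric model* ($a=1$). The costs $c_q(t)$, $t\in V^{(3)}$, are independent and uniform on $[0,1]$.
- *Symmetric model* ($a=2$). Each 2-arc and each tour is identified with its reverse. After this identification the costs are independent and uniform on $[0,1]$.

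In both models there are $(n-1)!/a$ tours. All limits refer to $n\to\infty$. We write $\Rightarrow$ for convergence in distribution and *w.h.p.* for "with probability tending to one".

### 2.2. Linear relaxations

The relaxations refer to the asymmetric model. Following [6], we minimize $\sum_t c_q(t)y_t$ over nonnegative vectors $(x,y)$ with

$$\sum_v x_{uv}=\sum_v x_{vu}=1,\qquad u\in V, \tag{1}$$

$$x_{uv}=\sum_w y_{uvw}=\sum_w y_{wuv},\qquad uv\in V^{(2)}. \tag{2}$$

Let $\mathrm{LP}$ be the optimal value. We write $\bar S=V\setminus S$, and $x(S,S')$ and $y(S,S',S'')$ for the sums of the variables whose nodes lie in the indicated sets. The subtour elimination constraints and their strengthening from [6] are

$$x(S,S)\le |S|-1,\qquad \emptyset\ne S\subsetneq V, \tag{3}$$

$$x(S,S)+y(S,\bar S,S)\le |S|-1,\qquad 2\le |S|<n/2. \tag{4}$$

A linear inequality is *valid* if the incidence vector of every tour satisfies it. It is *$k$-local* if there is a set $U$ of at most $k$ nodes such that every variable with a nonzero coefficient has at least one of its nodes in $U$. The other nodes of the variable are unrestricted. This notion is modeled on the local cuts of Applegate, Bixby, Chvátal and Cook [2].

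The two remaining classes of cuts in [6] are $y_{uvw}+y_{wuv}\le x_{uv}$ and

$$x_{uv}+x_{vu}+\sum_{w\in S}(y_{uwv}+y_{vwu})+\sum_{p,q\in S',\,p\ne q}y_{puq}\le 1,$$

where $S,S'$ partition $V\setminus\{u,v\}$. Both are 1-local, with $U=\{u\}$.

Let $\mathrm{LP}_k$ be the optimal value after adding (3), (4) and all valid $k$-local inequalities. Then $\mathrm{LP}\le \mathrm{LP}_k\le \mathrm{OPT}$, and $\mathrm{LP}_n=\mathrm{OPT}$.

### 2.3. Main results

**Theorem 2.1.** *Let $\mathcal E$ be exponential with mean 1 and let $G$ be standard normal and independent of $\mathcal E$. In the asymmetric and in the symmetric model,*

$$n(\mathrm{OPT}-1)-\ln(an)\ \Rightarrow\ \ln\mathcal E+\frac a2-\sqrt a\,G .$$

**Theorem 2.2.** *In the asymmetric model, let $k=k(n)=o(n)$. Then $\mathrm{LP}$ and $\mathrm{LP}_k$ converge in probability to $1/e$. Consequently $\mathrm{OPT}/\mathrm{LP}_k$ converges in probability to $e$.*

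**Remark 2.3.** Subtours are not the source of the gap. In the asymmetric model there are at most $n!$ covers of $V$ by disjoint cycles of length at least 3. Each has cost at most $1-\varepsilon$ with probability at most $(1-\varepsilon)^n/n!$. So the optimum of the quadratic cycle cover problem of [6] also tends to $1$.

## 3. Basic results

### 3.1. A lower bound for the relaxation

The following argument adapts the first moment bound for cycles of small mean weight, see [12].

**Lemma 3.1.** *For every $0<\gamma<1/e$ we have $\mathrm{LP}\ge\gamma-o(1)$ w.h.p.*

**Proof.** Consider the digraph with vertex set $V^{(2)}$ in which the 2-arc $uvw$ leads from $uv$ to $vw$. By (1) and (2), a feasible $y$ is a circulation of total mass $n$ in this digraph. So it is a nonnegative combination of directed cycles.

Call a cycle with $h$ 2-arcs *light* if it costs at most $\gamma h/n$. There are at most $n^h$ cycles of length $h$, and each is light with probability at most $(\gamma h/n)^h/h!\le(e\gamma/n)^h$. Hence the set $X$ of nodes that occur in light cycles satisfies $\mathbb E|X|\le\sum_h h(e\gamma)^h=O(1)$.

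The 2-arcs with middle node in $X$ have total mass $|X|$, so light cycles carry mass at most $|X|$. Thus $\mathrm{LP}\ge(\gamma/n)(n-|X|)$. □

### 3.2. Two known tools

Consider the infinite rooted tree in which the edges from each vertex to its children are weighted by the points of an independent Poisson process of rate 1 on $(0,\infty)$. Let $\mu_L$ be the minimum weight of a path of $L$ edges starting at the root. Kingman's first birth theorem [11] gives $\mu_L/L\to1/e$ almost surely. Let $\mu_{L,b}$ be the same minimum when only the $b$ lightest edges below each vertex are kept.

**Lemma 3.2.** *For every $\eta>0$ there are $L$ and $b$ with $\mathbb E\mu_{L,b}\le(1/e+\eta)L$.*

**Proof.** We have $\mu_L\le\mu_{L,b}\le\mu_{L,1}$, and $\mu_{L,1}$ is a sum of $L$ standard exponentials. So $\mu_L/L$ is uniformly integrable and $\mathbb E\mu_L/L\to1/e$. For fixed $L$, dominated convergence gives $\mathbb E\mu_{L,b}\to\mathbb E\mu_L$ as $b\to\infty$. □

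A set family is *$\kappa$-spread* if every set $J$ is contained in at most a fraction $\kappa^{-|J|}$ of its members. Frankston et al. [7] proved the following. If a $\kappa$-spread family consists of sets of size at most $s$, and the elements have independent weights uniform on $[0,1]$, then the expected minimum weight of a member is $O(s/\kappa)$, with an absolute constant.

**Lemma 3.3.** *There is a constant $K_0$ such that, in the asymmetric model on any number $s\ge3$ of nodes, $\mathbb E\,\mathrm{OPT}\le K_0$.*

**Proof.** Any $j<s$ 2-arcs of a tour fix at least $j$ arcs. They therefore lie in at most a fraction $(s-1-j)!/(s-1)!\le(e/(s-1))^j$ of the tours. For $j=s$ the fraction is $1/(s-1)!\le(2e/s)^s$. So the tours are $(s/6)$-spread. □

## 4. The optimal value

We use small subgraph conditioning [14], followed by a random thinning. This is the route that Chin [4] took in the unweighted case.

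For fixed $\lambda>0$ put $\xi=\xi(\lambda)=(an\lambda)^{1/n}$, and let $Z=Z(\lambda)$ be the number of tours of cost at most $\xi$. For large $n$, a given tour is counted with probability between $(\xi^n-n(\xi-1)^n)/n!$ and $\xi^n/n!$. Hence $\mathbb EZ\to\lambda$.

**Lemma 4.1.** *We have $\limsup\mathbb EZ^2/\lambda^2\le e^a+1/\lambda$. Moreover, w.h.p. no two distinct tours counted by $Z$ share more than $\sqrt n$ 2-arcs.*

The proof is a computation and is given in the Appendix. The factor $e^a$ comes from short cheap paths, which we consider next.

### 4.1. Short paths

For a 2-arc $t$ let $g(t)=ne^{-nc_q(t)}-(1-e^{-n})$. Then

$$\mathbb Eg=0,\qquad |g|\le n,\qquad \mathbb Eg^2=(1+o(1))\,n/2,\qquad \mathbb E|g|^r\le2n^{r-1}\quad(r\ge1).$$

For $h\ge1$ define

$$Y_h=n^{-h-1}\sum_P\prod_{t\in P}g(t).$$

Here $P$ ranges over the sequences of $h+2$ distinct nodes, and $t$ over the $h$ 2-arcs of $P$. Let $G_1,G_2,\dots$ be independent centered normal variables with variances $\sigma_h^2=a2^{-h}$. Let $\mathbb P^*$ be the measure with density $Z/\mathbb EZ$ with respect to $\mathbb P$.

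**Lemma 4.2.** *For fixed $K$, the vector $(Y_h)_{h\le K}$ converges in distribution to $(G_h)_{h\le K}$ under $\mathbb P$, and to $(G_h+\sigma_h^2)_{h\le K}$ under $\mathbb P^*$.*

**Proof.** Under $\mathbb P$ we compute moments. Expand $\mathbb E[Y_{h_1}\cdots Y_{h_r}]$ as a sum over $r$-tuples of paths. A term vanishes unless each of its 2-arcs occurs at least twice. An overlap pattern with $\nu$ nodes and $\tau$ distinct 2-arcs contributes $O(n^{\nu-\tau-r})$ in total.

Group the paths into classes that are connected through common 2-arcs. Each class has at least two paths. Add the paths of a class one at a time, so that each shares a 2-arc with an earlier one. The first path has two more nodes than 2-arcs. If we follow a later path outward from a shared 2-arc, every new node comes with a new 2-arc. Hence $\nu-\tau$ is at most twice the number of classes, which is at most $r$.

Equality requires node-disjoint classes of exactly two paths. The two paths of such a class coincide, up to reversal if $a=2$. A class with $h$ 2-arcs contributes the factor $(1+o(1))\,a\,n^{h+2}(n/2)^h n^{-2h-2}$, which tends to $\sigma_h^2$. So the moments converge to those of $(G_h)$.

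By symmetry, the law of $(Y_h)$ under $\mathbb P^*$ is obtained by fixing a tour $T$ and conditioning on $c_q(T)\le\xi$. Write $Y_h=Y_h^0+Y_h^1+Y_h^2$, according to whether none, some but not all, or all 2-arcs of $P$ lie in $T$. The joint law of the $Y_h^0$ is not affected by the conditioning.

For $Y_h^1$, fix the costs on $T$ and consider the paths with exactly $j$ 2-arcs in $T$, where $1\le j<h$. There are $O(n^{1+h-j})$ of them, as we see by extending outward from one such 2-arc. The product along each has second moment $O(n^{2j}n^{h-j})$.

Two products are orthogonal unless the paths have the same set $F$ of 2-arcs outside $T$. A given $F$ belongs to $O(1)$ paths, because every node of such a path is within distance $h+1$ along $T$ of a node of $F$. So $Y_h^1$ has second moment $O(1/n)$, with or without the conditioning.

Finally, $Y_h^2$ has $an$ terms, so $\mathbb E|Y_h^2|=O(n^{-h})$ without the conditioning. With the conditioning, the costs on $T$ are within total variation distance $o(1)$ of a uniform point of the simplex $\{c\ge0,\ \sum c_i\le\xi\}$. Such a point can be written as $c_i=\xi E_i/(E_1+\dots+E_{n+1})$ with independent standard exponentials $E_i$. Since $\mathbb Ee^{-E_i}=1/2$, the law of large numbers gives $Y_h^2\to a2^{-h}$ in probability. □

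Let $W=\exp\sum_{h\ge1}(G_h-\sigma_h^2/2)$. It has the law of $\exp(\sqrt aG-a/2)$.

**Lemma 4.3.** *For all $\lambda,\theta>0$,*

$$\limsup\big|\mathbb Ee^{-\theta Z(\lambda)/\lambda}-\mathbb Ee^{-\theta W}\big|\le\theta/\sqrt\lambda .$$

**Proof.** Let $W_K=\exp\sum_{h\le K}(G_h-\sigma_h^2/2)$ and $f=\min(W_K,C)$ for a constant $C$. Let $f_n$ be the same bounded continuous function evaluated at $Y_1,\dots,Y_K$.

Shifting each $G_h$, $h\le K$, by $\sigma_h^2$ multiplies the density by $W_K$. So Lemma 4.2 gives $f_n\Rightarrow f$ and $\mathbb E[f_nZ/\mathbb EZ]\to\mathbb E[fW_K]$. With Lemma 4.1 we obtain

$$\limsup\mathbb E\Big(\frac Z{\mathbb EZ}-f_n\Big)^2\le e^a+\frac1\lambda-\mathbb EW_K^2+\mathbb E(W_K-f)^2 .$$

Here $\mathbb EW_K^2=\exp(a(1-2^{-K}))$. As $C\to\infty$ and then $K\to\infty$, the right-hand side tends to $1/\lambda$ and $f$ tends to $W$. The claim follows because $z\mapsto e^{-\theta z}$ is bounded and $\theta$-Lipschitz on $[0,\infty)$. □

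### 4.2. Proof of Theorem 2.1

Fix $0<\lambda<\Lambda$ and put $\rho=(\lambda/\Lambda)^{1/n}$. We construct new costs $\tilde c$. Independently, each 2-arc is *kept* with probability $\rho$ and then gets the cost $\rho c_q(t)$. Otherwise it gets a cost uniform on $[\rho,1]$. The new costs are again independent and uniform on $[0,1]$.

The expected number of tours with $\tilde c(T)\le\xi(\lambda)$ that contain a 2-arc of cost at least $\rho$ is at most $n(\xi(\lambda)-\rho)^{n-1}=o(1)$. So w.h.p. the tours with $\tilde c(T)\le\xi(\lambda)$ are exactly the tours counted by $Z(\Lambda)$ whose 2-arcs are all kept.

W.h.p. $Z(\Lambda)\le\ln n$, and by Lemma 4.1 at most $\sqrt n\ln^2n$ 2-arcs lie in two of these tours. Since $1-\rho=O(1/n)$, these 2-arcs are all kept w.h.p. The remaining parts of the tours are disjoint, and each is kept entirely with probability $\lambda/\Lambda+O(\ln n/\sqrt n)$. Therefore

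$$\mathbb P(\mathrm{OPT}>\xi(\lambda))=\mathbb E(1-\lambda/\Lambda)^{Z(\Lambda)}+o(1).$$

Apply Lemma 4.3 to $Z(\Lambda)$ with $\theta=-\Lambda\ln(1-\lambda/\Lambda)$, and let $\Lambda\to\infty$. Then $\theta\to\lambda$, and we get

$$\mathbb P\big(\mathrm{OPT}^n/(an)>\lambda\big)\to\mathbb Ee^{-\lambda W}=\mathbb P(\mathcal E/W>\lambda).$$

Thus $n\ln\mathrm{OPT}-\ln(an)\Rightarrow\ln\mathcal E-\ln W$. In particular $\mathrm{OPT}-1=O(\ln n/n)$ in probability, so $n\ln\mathrm{OPT}$ may be replaced by $n(\mathrm{OPT}-1)$. □

## 5. The linear relaxation

In this section we construct a cheap feasible point for $\mathrm{LP}_k$. It is the normalized sum of one very long closed walk and a comparatively small number of cycles that make the degrees exact. Increasing $k$ can only increase $\mathrm{LP}_k$, so we assume $32\le k=o(n)$. Throughout, $n$ is large.

Fix $0<\eta<1/2$, choose $L,b$ by Lemma 3.2, and fix $0<\varepsilon\le\min\{1/100,\ \eta^3/(12K_0)\}$. Put

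$$B=b+b^2+\dots+b^L,\qquad \ell=\lfloor\varepsilon n\rfloor,\qquad Q=\lfloor\varepsilon n/b\rfloor,\qquad N=\lfloor\varepsilon Q/B\rfloor,$$

$$R=\lfloor(1-7\varepsilon)Nn/L\rfloor,\qquad M=2+LR,\qquad n_0=(1-4\varepsilon)n .$$

Note that $N=\Theta(n)$ and $M/n_0\le(1-3\varepsilon)N+o(1)$. The walk will have length $M$, and in the end every node will be visited exactly $N$ times.

We use two independent families of independent costs: $c'$ is standard exponential and $c''$ is uniform on $[0,1]$. Since $e^{-(1-\eta)z}(1-\eta z)\ge1-z$ on $[0,1]$, they can be coupled with $c_q$ so that, for every 2-arc $t$,

$$c_q(t)\le\min\{c'(t)/(1-\eta),\ c''(t)/\eta\}. \tag{5}$$

### 5.1. A long cheap walk

We use a search with bounded look-ahead, in the spirit of Karp and Pearl [10]. It grows a rooted tree whose *vertices* are labeled by nodes of $V$. The root has depth 1 and a single child. These two vertices get distinct uniformly random labels $v_1,v_2$, and the child is the first *active* vertex.

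A node $w$ is *admissible* as the label of a new vertex, whose parent has label $v$, unless one of the following holds.

1. It labels one of the $\ell$ nearest ancestors of the new vertex.
2. The new vertex has depth greater than $M-\ell$, and $w$ labels one of its ancestors of depth at most $\ell$.
3. Some vertex labeled $v$ already has a child labeled $w$.
4. It already labels $Q$ vertices.

To *expand* a vertex with label $v$ and parent label $u$, we give it $b$ children. They are labeled, in order, by the $b$ admissible nodes $w$ with the smallest costs $c'(u,v,w)$. In each of $R$ rounds we expand the active vertex and its descendants, in breadth-first order, for $L$ levels. One of the new leaves, specified below, then becomes active.

At most $2+BR\le BNn\le\varepsilon Qn$ vertices are created. So rule 4 excludes at most $\varepsilon n$ nodes, and rule 3 excludes at most $bQ\le\varepsilon n$ nodes. Hence at least $n_0$ nodes are always admissible.

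By rule 3, each arc $uv$ occurs at most once as a pair of parent and child labels. The costs $c'(u,v,\cdot)$ are therefore unexposed when they are needed. Because the exponential distribution is memoryless, the $i$-th child has a uniformly random admissible label and the cost $E_1/n_1+\dots+E_i/n_i$. Here $n_h\ge n_0$ is the number of admissible nodes for the $h$-th child. The $E_h$ are standard exponentials, independent of each other, of these labels and of the past.

Give the edge to the $i$-th child the *weight* $E_1+\dots+E_i$. In each round, the leaf with the smallest total weight from the active vertex becomes active. These minima are independent copies of $\mu_{L,b}$.

Let $v_1,\dots,v_M$ be the labels from the root to the last active vertex, read as a closed walk. By rules 1 and 2, any $\ell$ cyclically consecutive positions have distinct labels. The two closing 2-arcs cost at most 2 together, and $LR/n_0\le N$. So (5) and the law of large numbers give, w.h.p.,

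$$c_q(\text{walk})\le\frac{1/e+2\eta}{1-\eta}\,N+2. \tag{6}$$

To study the labels we condition on all the exponentials $E_h$. This fixes which vertices form the walk and leaves the following property.

> $(\ast)$ Given all labels created earlier, each label is uniform on a set of at least $n_0$ admissible nodes.

**Lemma 5.1.** *W.h.p. every node occurs between $(1-11\varepsilon)N$ and $(1-2\varepsilon)N$ times in the walk.*

**Proof.** By $(\ast)$, the number of occurrences of a node is dominated by a binomial variable with mean $M/n_0$. The number of vertices that it labels is dominated by one with mean at most $2BN\le2\varepsilon Q$. Chernoff bounds show that w.h.p. the upper bound holds for all nodes and rule 4 is never used.

On this event, fix $w$ and count the positions of the walk at which $w$ is not admissible. Rule 1 accounts for at most $\ell N$ positions and rule 2 for at most $\ell$. Fewer than $Q$ nodes ever label the parent of a vertex labeled $w$, and each occurs at most $N$ times in the walk. So rule 3 accounts for at most $QN$ positions.

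Thus $w$ is admissible at no fewer than $(1-10\varepsilon)Nn$ positions. At each admissible position it is chosen with conditional probability at least $1/n$. By a Chernoff bound, the probability of having this many admissible positions but fewer than $(1-11\varepsilon)N$ occurrences is $e^{-\Omega(n)}$. A union bound over $w$ completes the proof. □

### 5.2. Correcting the degrees

Assume the conclusion of Lemma 5.1. Let $d(w)$ be $N$ minus the number of occurrences of $w$, and put $D=\lceil11\varepsilon N\rceil$. Then $2\varepsilon N\le d(w)\le D$.

We distribute the nodes over sets $S_1,\dots,S_D$ in cyclic order, putting each $w$ into the next $d(w)$ sets. The sizes differ by at most one, so each is at least $n/6$. Let $C_i$ be a tour of $S_i$ with minimum cost $c''$.

The sets are independent of $c''$. By Lemma 3.3 and (5), the cycles have expected total cost at most $DK_0/\eta\le\eta^2N$. So, with probability at least $1-\eta$,

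$$\sum_{i=1}^D c_q(C_i)\le\eta N. \tag{7}$$

Define $x_{uv}$ and $y_{uvw}$ as the number of occurrences of the arc or 2-arc in the walk and in $C_1,\dots,C_D$, divided by $N$. Every node occurs exactly $N$ times, so $(x,y)$ satisfies (1) and (2).

### 5.3. Subtour elimination constraints

**Lemma 5.2.** *W.h.p. $y(S,\bar S,\bar S)\ge1$ for all $S$ with $32\le|S|\le n/2$.*

**Proof.** Fix $S$ with $|S|=s$, and fix a residue class modulo 3. Let $X$ count the positions $t\le M-2$ in this class with $v_t\in S$. Let $X'$ count those that also satisfy $v_{t+1},v_{t+2}\notin S$.

By $(\ast)$, the additional condition has conditional probability at least $(1-s/n_0)^2\ge1/5$. Since $e^{1/8}\big(1-(1-e^{-1})/5\big)\le1$, it follows that $\mathbb Ee^{X/8-X'}\le1$. Hence $X'\ge X/8-2s\ln n$, except with probability $n^{-2s}$.

W.h.p. this holds for all $S$ and all three classes. By Lemma 5.1, the three values of $X$ sum to at least $sN/2$. Thus

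$$N\,y(S,\bar S,\bar S)\ge sN/16-6s\ln n\ge sN/32\ge N. \qquad\square$$

### 5.4. Local inequalities

Put $r=\lceil N/10\rceil$. For $A,A'\subseteq V$ and $j\ge1$, a *$j$-cluster for $(A,A')$* is a set of $j+1$ positions of the walk of the following form. One position, the anchor, has its label in $A$. The other $j$ are at cyclic distance at most $4j+2$ from the anchor and have their labels in $A'$.

**Lemma 5.3.** *W.h.p. the following holds for all $1\le j\le k$ and all $A,A'$ with $|A|\le9j$ and $|A'|\le5k$. There are no $r$ pairwise disjoint $j$-clusters for $(A,A')$.*

**Proof.** Fix $j,A,A'$. There are at most $(eM/r)^r$ choices for the anchors and at most $\binom{8j+4}{j}^r\le(12e)^{jr}$ choices for the other positions. By $(\ast)$, all the labels are as required with probability at most $\big((9j/n_0)(5k/n_0)^j\big)^r$. Since $M/n_0\le10r$ and $k=o(n)$, the product is at most

$$\big(90e\,j\,(60ek/n_0)^j\big)^r\le e^{-jr}.$$

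There are at most $(n+1)^{9j}e^{o(n)}$ choices for $(A,A')$, and $r=\Theta(n)$. Summing over $j$ gives $o(1)$. □

The next lemma is deterministic and is the key step. Its last part colors by one perfect matching per node, a device also used for packing list colorings [3].

**Lemma 5.4.** *Suppose the conclusions of Lemmas 5.1 and 5.3 hold. For every $U\subseteq V$ with $|U|\le k$ there are $N$ tours whose average agrees with $(x,y)$ in every variable that has a node in $U$.*

**Proof.** Call a position of the walk or of a cycle $C_i$ a *$U$-position* if its label is in $U$. Group the $U$-positions into maximal chains in which successive members are at distance at most 4. Extend the interval spanned by each chain by two positions at both ends, and call the result a *piece*.

Any $\ell>5k$ consecutive positions have distinct labels. So a chain has at most $k$ members, and every piece is a path without repeated nodes. A piece with $i$ $U$-positions has at most $4i+1$ nodes. Different pieces occupy disjoint positions. Each $u\in U$ lies in exactly $N$ pieces, and each occurrence of a 2-arc that meets $U$ lies in exactly one piece.

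We color the pieces with $N$ colors so that pieces of the same color have no common node.

*Step 1.* All pieces of $C_i$ get color $i$.

*Step 2.* We treat the pieces of the walk with at least two $U$-positions, in nonincreasing order of this number. Let $P$ have $j+1$ $U$-positions. Its node set $A$ has size at most $4j+5\le9j$.

Suppose an earlier piece of this step has a position $p$ with label in $A$. That piece has a $U$-position within distance 2 of $p$, and hence $j+1$ $U$-positions within distance $4j+2$ of $p$. So it contains a $j$-cluster for $(A,U)$. By Lemma 5.3 there are fewer than $r$ such pieces. As $N-D>r$, one of the colors $D+1,\dots,N$ is available for $P$.

*Step 3.* Each remaining piece has five nodes, and only its middle node is in $U$. We treat the nodes $u\in U$ one at a time. Let $N_u$ be the number of uncolored pieces with middle node $u$. The other $N-N_u$ pieces containing $u$ have distinct colors. So exactly $N_u$ colors do not yet cover $u$, and we call them *free*. We need three estimates.

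- We have $N_u\ge N-D-r$. Indeed, at most $D$ pieces of Step 1 contain $u$, and each piece of Step 2 that contains $u$ contains a 1-cluster for $(\{u\},U)$.
- An uncolored piece at $u$, with node set $A$, conflicts with at most $D+r$ free colors. Indeed, a piece of the walk that avoids $u$ and meets $A$ does so in a node outside $U$. It therefore contains a 1-cluster for $(A,U)$.
- A free color conflicts with fewer than $r$ uncolored pieces at $u$. Indeed, its pieces cover a set $A'$ of at most $5k$ nodes with $u\notin A'$, and each conflicting piece contains a 1-cluster for $(\{u\},A')$.

Consider the bipartite graph that joins each uncolored piece at $u$ to the free colors with which it does not conflict. Both sides have $N_u$ vertices. The two minimum degrees sum to at least $2N_u-D-2r$, which is at least $N_u$ because $2D+3r\le N$. By Hall's theorem there is a perfect matching, and we color accordingly.

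In the end each color consists of node-disjoint paths that cover $U$. Join these paths and the unused nodes into a tour in any order. Every node of $U$ has two predecessors and two successors in its piece, so no new 2-arc meets $U$. The average of the $N$ tours thus agrees with $y$ on all 2-arcs that meet $U$. By (2) it also agrees with $x$ on all arcs that meet $U$. □

### 5.5. Proof of Theorem 2.2

By Lemma 5.4, w.h.p. $(x,y)$ satisfies every valid $k$-local inequality. This includes (3) and (4) for $|S|<32$.

Under (1) and (2), inequality (4) is equivalent to $y(S,\bar S,\bar S)\ge1$. Inequality (3) is equivalent to the weaker condition $x(S,\bar S)\ge1$, which is unchanged when $S$ is replaced by $\bar S$. So Lemma 5.2 gives all remaining cases of (3) and (4).

By (6) and (7), with probability at least $1-\eta-o(1)$,

$$\mathrm{LP}_k\le\frac{1/e+2\eta}{1-\eta}+\eta+o(1).$$

Since $\eta$ is arbitrary, this and Lemma 3.1 show that $\mathrm{LP}$ and $\mathrm{LP}_k$ tend to $1/e$. The statement about the ratio follows from Theorem 2.1. □

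## 6. Comparison with the experiments

The instances in [6] have integer costs from $\{0,\dots,10\,000\}$, which for small $n$ approximate our models scaled by $10^4$. The limit variable in Theorem 2.1 has mean $a/2-\gamma_E$, where $\gamma_E$ is Euler's constant. This suggests the estimate

$$10^4\exp\big((\ln(an)+a/2-\gamma_E)/n\big).$$

Table 1 compares it with the average optimal values in Tables 1 and 2 of [6]. The theorem gives no error bound for such small $n$, but all six values agree within two percent.

**Table 1.** Reported and estimated optimal values.

| $n$ | Asymmetric, reported | Asymmetric, estimated | Symmetric, reported | Symmetric, estimated |
|---|---|---|---|---|
| 10 | 12 403 | 12 492 | 13 840 | 14 076 |
| 20 | 11 606 | 11 571 | 12 380 | 12 282 |
| 30 | 10 998 | 11 172 | 11 578 | 11 625 |

## 7. Summary and future research

For independent uniform costs the optimal value of the QTSP tends to $1$, with an explicit limit law. In the asymmetric model the linear relaxation reaches only the fraction $1/e$ of it, even with all cuts of [6] and all valid inequalities local to $o(n)$ nodes. For the ordinary asymmetric TSP the corresponding fraction is $1$, and the optimal value tends to $\pi^2/6$ [1, 9].

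Theorem 2.2 does not cover nonlocal inequalities other than (3) and (4), and it concerns only the root of the search tree. It would be interesting to know whether branch-and-cut trees must be exponentially large on these instances, and whether any polynomial-time bound exceeds $1/e$ by a constant. We have also left open the relaxation in the symmetric model, and the second random class of [6], where the range of a cost depends on the product of its node indices.

## Appendix

**Proof of Lemma 4.1.** Consider two tours that share exactly $j$ 2-arcs, where $1\le j<n$, and put $m=n-j$. Integrating over the cost of the common part, we see that both are counted by $Z$ with probability at most

$$\int_0^\xi\frac{z^{j-1}}{(j-1)!}\Big(\frac{(\xi-z)^m}{m!}\Big)^2dz=\binom{2m}{m}\frac{\xi^{n+m}}{(n+m)!}. \tag{8}$$

Fix the first tour. The common 2-arcs form $s$ maximal runs along it. A 2-arc between two common ones consists of two common arcs and is itself common. So every gap contains at least two 2-arcs, the runs are node-disjoint paths, and $s\le m/2$.

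There are $\frac ns\binom{j-1}{s-1}\binom{m-s-1}{s-1}$ such systems of runs. Each is contained in a fraction $a^s(m-s-1)!/(n-1)!$ of all tours. We also have

$$\binom{m-s-1}{s-1}\frac{(m-s-1)!}{m!}\le\frac1{(s-1)!\,m(m-1)} .$$

Let $I_j$ be the contribution of the pairs with $j$ common 2-arcs to $\mathbb EZ^2/\lambda^2$. The number of tours times $\xi^n/n!$ equals $\lambda$. Hence $I_0\le1$, $I_{n-1}=0$ and $I_n\le1/\lambda$. For the other $j$, combining (8) with the counts above gives

$$I_j\le\xi^{-j}\,\Phi_j\,\frac{n^2}{m(m-1)}\,\Sigma_j,\qquad \Sigma_j=\sum_{1\le s\le m/2}\binom{j-1}{s-1}\frac{a^s}{s!},$$

where

$$\Phi_j=\frac{(2m)!\,n!}{m!\,(n+m)!}=\prod_{i=1}^j\frac{m+i}{2m+i}=\prod_{i=1}^m\frac{m+i}{n+i}.$$

For large $n$ we have $\xi\ge1$. Also $\Sigma_j\le\sum_s(2j)^s/s!^2\le e^{3\sqrt j}$. We distinguish three ranges.

*Range $j\le n/2$.* Here $\Phi_j\le(2/3)^j$, so $I_j\le5(2/3)^je^{3\sqrt j}$, which is summable. For fixed $j$ we have $\Phi_j\to2^{-j}$. Dominated convergence gives

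$$\limsup\sum_{1\le j\le n/2}I_j\le\sum_{s\ge1}\frac{a^s}{s!}\sum_{j\ge s}\binom{j-1}{s-1}2^{-j}=e^a-1 .$$

The terms with $j>\sqrt n$ contribute $o(1)$.

*Range $\sqrt n<m<n/2$.* Here $\Phi_j\le(2m/(n+m))^m$, and so

$$I_j\le n^2\Big(\frac{2m}{n+m}\,e^{3\sqrt n/m}\Big)^m .$$

The base is at most $2/3+o(1)$ if $m\ge n^{2/3}$, and it is $o(1)$ otherwise. These terms contribute $o(1)$.

*Range $2\le m\le\sqrt n$.* Here $\xi^{-j}=O(1/n)$ and $\Phi_j\le(2m/n)^m$. Use $\binom{j-1}{s-1}=\frac sj\binom js$, together with $n^s\le(\sqrt n/m)^m m^{2s}$ for $s\le m/2$. This yields

$$\Sigma_j\le\frac mj\Big(\frac{\sqrt n}m\Big)^m\sum_s\frac{(2m^2)^s}{s!^2}\le\frac mj\Big(\frac{e^3\sqrt n}m\Big)^m .$$

Therefore $I_j=O\big((2e^3/\sqrt n)^m\big)$, and these terms contribute $O(1/n)$.

Adding all contributions proves the first assertion. We have also shown that $\sum_{\sqrt n<j<n}I_j\to0$, which gives the second by Markov's inequality. □
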